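# A Short Proof and a Correction of the Convergence Theorem for Distributional Networks of Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The TENON framework of Wu, He, and Tong trains one model per domain and couples the models through a graph penalty on their parameters. Its main theorem gives closed forms for the limiting parameters and predictions of wide neural networks. The published proof imports a linearization theorem and then solves a matrix differential equation.

In this paper, we derive both closed forms from one algebraic identity and one scalar inequality. The argument uses no matrix exponential and applies directly to the nonlinear network. The statement also needs a correction: the equation solved in the published proof is a *projected* gradient flow. For that flow we prove the whole theorem. For ordinary gradient descent the theorem is false, even at infinite width, so it cannot be proved under that reading. We give counterexamples, characterize the linearized instances in which it remains true, and compute the actual limit for wide networks with aligned initializations.

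## CCS CONCEPTS

• **Computing methodologies** → *Transfer learning*.

## KEYWORDS

network of networks, neural tangent kernel, graph regularization, projected gradient descent

## 1 INTRODUCTION

When data come from several related domains, it is natural to give each domain its own model and to ask that similar domains have similar parameters. Wu, He, and Tong [12] combine this idea with label propagation in their distributional network of networks (TENON). Their main result [12, Theorem 4] expresses the outcome of training wide networks through the neural tangent kernel. Their algorithms for domain adaptation and out-of-distribution generalization both evaluate this expression.

The only proof we know is the original one [12, Appendix A.2]. It replaces the network by its linearization, writes the whole trajectory using the exponential of a nonsymmetric matrix, and lets time tend to infinity. This route has three drawbacks. First, it computes far more than the limit, and the decay of the exponential needs a further spectral argument. Second, the linearization theorem it cites [6] concerns the unregularized squared loss. Third, the derivation inserts an orthogonal projection into the gradient, which changes the limit.

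We instead check that the closed form is a stationary point on a suitable affine subspace, and then show that the distance to this point contracts. The nonlinearity of the network adds only a small term to the same inequality. Our contributions are the following.

- **Proof:** We prove both formulas of [12, Theorem 4] for the dynamics solved in its proof, with arbitrary graphs, labels, and $\lambda>0$, and with all initialization terms kept. The argument is Appendices A.1 and A.2. It gives a rate and also covers discrete time.
- **Scope:** For linearized models under ordinary gradient descent, we give a necessary and sufficient condition for the theorem to hold.
- **Correction:** We show that both formulas fail under ordinary gradient descent for standard wide networks, and we find the true limit when the parameter penalty is initially zero.

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 states the convergence theorem, Section 5 treats ordinary gradient descent, and Section 6 concludes.

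## 2 RELATED WORK

### 2.1 Wide Neural Networks

Wide networks trained on the squared loss follow their linearizations [5, 6], a behavior also studied as lazy training [4]. Liu, Zhu, and Belkin [8] trace it to a property that does not involve training: the Jacobian is nearly constant on every ball of fixed radius around the initialization. Our Lemma 5 is a version of their estimate, reproved by their method for completeness. Regularizers require separate care, since weight decay can change the kernel during training [7].

The closest work on our width limit is by Calvo-Ordoñez et al. [2]. They justify linearization for the penalty $\|\theta-\theta_0\|^2$ by proving decay of the gradient and then comparing two trajectories. We compare one trajectory with a fixed point, using the standard stability estimate for strongly convex gradient descent.

### 2.2 Graph Regularization

The within-domain part of TENON is the label propagation objective of Zhou et al. [13]. For coupled tasks, representer theorems expand each task's parameters over the samples of *all* tasks [1]. The closed form in [12] uses only each domain's own samples, and this is why a projection appears.

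Mitra [9] observed that a distributed loss with a consensus penalty is minimized at exact consensus when the data can be interpolated. Chaudhari et al. [3] study distributed gradient flows of wide networks through linearization. Theorem 7 is an instance of this consensus effect, and its proof uses the known path-length argument under a local Polyak–Łojasiewicz inequality [10].

## 3 PROBLEM DEFINITIONS

There are $K$ domains. Domain $k$ has inputs $x_1^k,\dots,x_{n_k}^k$ and parameters $\theta_k\in\mathbb R^p$. We stack the parameters into $\Theta\in\mathbb R^{Kp}$, the labels into $\mathbf y\in\mathbb R^n$, and the outputs on the training inputs $\mathbf X$ into $F(\Theta)\in\mathbb R^n$, where $n=\sum_kn_k$. For an input $x$ of domain $k$, we write $f(x;\Theta)=f(x;\theta_k)$. Gradients in $\Theta$ are assumed locally Lipschitz. Unmarked norms are Euclidean or operator norms.

The sample similarities $s_{ij}^k$ and domain similarities $d_{kk'}$ are symmetric and nonnegative, with positive row sums $D_{ii}^k$ and $M_{kk}$. Put $m_k=\sqrt{M_{kk}}$. Define positive semidefinite matrices $\hat{\mathbf A}$ and $\hat{\mathbf B}$ by

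$$
u^T\hat{\mathbf A}u=\frac12\sum_{k,i,j}s_{ij}^k\Bigg(\frac{u_i^k}{\sqrt{D_{ii}^k}}-\frac{u_j^k}{\sqrt{D_{jj}^k}}\Bigg)^2,
\qquad
\Theta^T\hat{\mathbf B}\Theta=\frac12\sum_{k,k'}d_{kk'}\Big\|\frac{\theta_k}{m_k}-\frac{\theta_{k'}}{m_{k'}}\Big\|^2 .
$$

Thus $\hat{\mathbf B}=\mathbf L\otimes\mathbb I_p$, where $\mathbf L$ is the normalized Laplacian of the domain graph. For $\lambda>0$, the TENON objective is

$$
\mathcal J(\Theta)=\lambda\|F(\Theta)-\mathbf y\|^2+F(\Theta)^T\hat{\mathbf A}F(\Theta)+\Theta^T\hat{\mathbf B}\Theta. \tag{1}
$$

With $\mathbf C=\hat{\mathbf A}+\lambda\mathbb I\succeq\lambda\mathbb I$, half of its gradient is

$$
g(\Theta)=\nabla F(\Theta)^T\big(\mathbf CF(\Theta)-\lambda\mathbf y\big)+\hat{\mathbf B}\Theta. \tag{2}
$$

Vector labels are handled by stacking their coordinates and replacing $\hat{\mathbf A}$ with $\hat{\mathbf A}\otimes\mathbb I$.

Let $\Theta_0$ be the initialization, $f_0=f(\cdot;\Theta_0)$, and $\mathbf G=\nabla F(\Theta_0)=\operatorname{diag}(\mathbf G_1,\dots,\mathbf G_K)$. As in [12], the kernel matrix $\mathbf K_{\rm NTK}=\mathbf G\mathbf G^T$ is assumed invertible. Set

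$$
\mathbf R=\mathbf G^T\mathbf K_{\rm NTK}^{-1},\qquad V=\operatorname{range}\mathbf G^T,\qquad \mathbf P=\mathbf G^T\mathbf R^T.
$$

Then $\mathbf G\mathbf R=\mathbb I$, and $\mathbf P$ is the orthogonal projection onto $V$. We distinguish two training problems with learning rate $\eta>0$.

**Problem Definition 1 (Projected Descent).** *Find the limit of $\dot\Theta_t=-\eta\,\mathbf Pg(\Theta_t)$ started at $\Theta_0$.*

**Problem Definition 2 (Ordinary Descent).** *Find the limit of $\dot\Theta_t=-\eta\,g(\Theta_t)$ started at $\Theta_0$.*

The text of [12] announces the second problem, but its proof solves the first for the linearized model. In [12, Appendix A.2], the last equality in the display for $\dot{\mathbf W}_t$ rewrites $\hat{\mathbf B}\Theta_t$ as $\mathbf G^T(\mathbf G\mathbf G^T)^{-1}\mathbf G\hat{\mathbf B}\Theta_t$, which is $\mathbf P\hat{\mathbf B}\Theta_t$. The other terms already lie in $V$.

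## 4 PROPOSED ANALYSIS

In this section, we recall the closed form and show that it solves Problem 1.

### 4.1 The Closed Form

In our notation, the quantities in [12, Theorem 4] are

$$
\mathbf\Gamma=\mathbf C+\mathbf R^T\hat{\mathbf B}\mathbf R,\qquad
\mathbf\Omega=\mathbf R^T\hat{\mathbf B}\Theta_0+\mathbf Cf_0(\mathbf X).
$$

Since $\mathbf\Gamma\succeq\lambda\mathbb I$, it is invertible. The asserted limits are

$$
\Theta^*=\Theta_0-\mathbf G^T\mathbf K_{\rm NTK}^{-1}\mathbf\Gamma^{-1}(\mathbf\Omega-\lambda\mathbf y), \tag{3}
$$

$$
f^*(x)=f_0(x)+\mathbf K_{\rm NTK}(x,\mathbf X)\,\mathbf K_{\rm NTK}^{-1}\mathbf\Gamma^{-1}(\lambda\mathbf y-\mathbf\Omega). \tag{4}
$$

Here $\mathbf K_{\rm NTK}(x,\mathbf X)=\nabla f_0(x)\mathbf G^T$ is a row vector supported on the domain of $x$.

Let $f^{\rm lin}(x;\Theta)=f_0(x)+\nabla f_0(x)(\Theta-\Theta_0)$, and define $F^{\rm lin}$, $\mathcal J^{\rm lin}$, and $g^{\rm lin}$ from this model. Eq. (4) then says that $f^*(x)=f^{\rm lin}(x;\Theta^*)$. The map $g^{\rm lin}$ is affine, with linear part $\mathbf H=\mathbf G^T\mathbf C\mathbf G+\hat{\mathbf B}$.

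### 4.2 Convergence Analysis

We begin with the algebra, which concerns only the linearized model.

**Lemma 3.** *Let $\mathbf K_{\rm NTK}\succeq\kappa\mathbb I$ with $\kappa>0$. Then*

$$
\mathbf Pg^{\rm lin}(\Theta^*)=0,\qquad w^T\mathbf Hw\ge\lambda\kappa\|w\|^2\quad\text{for all }w\in V.
$$

*In particular, $\Theta^*$ is the unique minimizer of $\mathcal J^{\rm lin}$ on $\Theta_0+V$.*

Now let the width $h$ tend to infinity. The data, the similarities, $\lambda$, $\eta$, and a finite set of test inputs stay fixed. The width limit is informal in [12]. We give it the usual meaning through three conditions, in which $x$ ranges over the training and test inputs.

- **(W1)** $\mathbf K_{\rm NTK}\succeq\kappa\mathbb I$, with $\kappa>0$ independent of $h$.
- **(W2)** The quantities $f_0(x)$, $\nabla f_0(x)$, and $\mathbf\Omega$ in the closed form stay bounded in norm.
- **(W3)** For every fixed $\rho$,
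$$\varepsilon_h(\rho):=\max_x\sup_{\|\Theta-\Theta_0\|\le\rho}\|\nabla f(x;\Theta)-\nabla f_0(x)\|\longrightarrow0.$$

None of these conditions refers to a training trajectory.

**Theorem 4 (Convergence and Optimality under Projected Descent).** *Assume (W1)–(W3). There is a fixed $\rho$ such that, for large $h$, projected descent satisfies*

$$
\|\Theta_t-\Theta^*\|\le e^{-\eta\lambda\kappa t}\|\Theta_0-\Theta^*\|+O(\varepsilon_h(\rho)),
$$

$$
|f(x;\Theta_t)-f^*(x)|=O\big(e^{-\eta\lambda\kappa t}+\varepsilon_h(\rho)\big),
$$

*uniformly in $t\ge0$. Hence the errors in Eqs. (3) and (4) vanish as $h$ and $t$ tend to infinity, at any relative speed. The same bounds hold for $\Theta_{t+1}=\Theta_t-\eta\mathbf Pg(\Theta_t)$ when $\eta\|\mathbf H\|\le1$.*

*For the linearized model of any architecture and any initialization, invertibility of $\mathbf K_{\rm NTK}$ suffices, and the bounds hold with $\varepsilon_h=0$.*

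The last sentence of the theorem already contains the limits computed in [12, Appendix A.2]. The first part replaces the appeal to [6].

### 4.3 Discussion

Condition (W1) is the nondegeneracy hypothesis also made in [6]. The other two conditions hold for standard networks. Consider the fully connected network of fixed depth $N\ge1$ and width $h$,

$$
z^1=W^1x+b^1,\quad a^\ell=\phi(z^\ell),\quad z^{\ell+1}=h^{-1/2}W^{\ell+1}a^\ell+b^{\ell+1},\quad f=z^{N+1}\in\mathbb R, \tag{5}
$$

where $\phi\not\equiv0$ and both $\phi$ and $\phi'$ are Lipschitz. We say that a bound holds *in probability* if, for each $\alpha>0$, it holds with deterministic constants and probability at least $1-\alpha$ for all large $h$. Our theorems then apply on these events.

**Lemma 5 (cf. [8]).** *Let the initial vectors $\theta_k(0)$ of Eq. (5) be standard Gaussian, and either all equal or mutually independent. If (W1) holds in probability, then so do (W2) and (W3), with $\varepsilon_h(\rho)=O(\sqrt{\log h/h})$.*

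For convolutional and residual networks with smooth activations, [8, Appendix G] bounds the Hessian norm by $h^{-1/2}$, up to logarithmic factors, on fixed balls around a Gaussian initialization. Such a bound also gives (W3).

Lemma 3 tells us exactly when the projection can be dropped.

**Corollary 6 (Exact Scope under Ordinary Descent).** *For the linearized model, ordinary descent has the limits (3) and (4) if and only if $\hat{\mathbf B}\Theta^*\in V$. In that case $\Theta^*$ is a global minimizer of $\mathcal J^{\rm lin}$.*

The condition holds when $\hat{\mathbf B}=0$, which is the setting of [12, Corollary 5]. It also holds when $\hat{\mathbf B}\Theta_0=0$ and all the $\mathbf G_k$ have the same row space.

## 5 ORDINARY GRADIENT DESCENT

In this section, we turn to Problem 2. Nothing here is needed for Theorem 4.

### 5.1 Behavior of Wide Networks

Let $\bar{\mathbf G}\in\mathbb R^{n\times p}$ stack $\mathbf G_1,\dots,\mathbf G_K$ vertically, so that $\bar{\mathbf K}=\bar{\mathbf G}\bar{\mathbf G}^T$ is the kernel matrix of the pooled data. Let $\hat{\mathbf y}=\lambda\mathbf C^{-1}\mathbf y$ be the result of label propagation within each domain separately.

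**Theorem 7 (Ordinary Descent).** *Assume (W1)–(W3), $K\ge2$, and $d_{kk'}>0$ for all $k\ne k'$.*

*(i) Suppose that $\hat{\mathbf B}\Theta_0=0$ and $\bar{\mathbf K}\succeq\kappa\mathbb I$. For large $h$, ordinary descent converges exponentially, uniformly in $h$, to a global minimizer $\Theta_\infty$ of Eq. (1). It satisfies $F(\Theta_\infty)=\hat{\mathbf y}$ and*

$$
\theta_k(\infty)=\theta_k(0)+m_k\bar{\mathbf G}^T\bar{\mathbf K}^{-1}q+o(1),
$$

*where $q$ has blocks $q_j=(\hat{\mathbf y}_j-f_0(\mathbf X_j))/m_j$. Moreover, for some $c>0$ independent of $h$,*

$$
\|F(\Theta_\infty)-f^*(\mathbf X)\|\ge c\,\|\hat{\mathbf y}-f_0(\mathbf X)\|. \tag{6}
$$

*(ii) Suppose that $\|\hat{\mathbf B}\Theta_0\|\to\infty$. Then $\inf_{t\ge t_0}\|\Theta_t-\Theta^*\|\to\infty$ for every $t_0>0$.*

The similarities used in [12] are exponentials and hence positive. Part (ii) covers independent Gaussian initializations, for which $\|\hat{\mathbf B}\Theta_0\|^2$ is a sum of $p$ i.i.d. variables with positive mean.

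Part (i) shows that the projection matters for domain adaptation. An unlabeled target domain has $\mathbf y_K=0$ and therefore $\hat{\mathbf y}_K=0$, so ordinary descent ends with output zero on every target training sample. The algorithms of [12] evaluate the closed form directly, so their reported experiments are unaffected.

### 5.2 Counterexamples

Take two domains with one sample each, $d_{11}=d_{22}=1$, $d_{12}>0$, $\lambda=1$, and $\mathbf y=(1,0)^T$. Then $\hat{\mathbf A}=0$ and $\hat{\mathbf y}=\mathbf y$. With $\omega=d_{12}/(1+d_{12})$,

$$
\mathcal J=(f(x^1;\theta_1)-1)^2+f(x^2;\theta_2)^2+\omega\|\theta_1-\theta_2\|^2.
$$

*A linear model.* Let $f(x;\theta)=\theta^Tx$ on $\mathbb R^2$, with $x^1=e_1$, $x^2=e_2$, and $\Theta_0=0$. The objective is a strictly convex quadratic that vanishes at $\theta_1=\theta_2=e_1$, so ordinary descent converges there. However, $\mathbf\Gamma=(1+\omega)\mathbb I$, and Eq. (3) gives $\theta_1^*=e_1/(1+\omega)$ and $\theta_2^*=0$. At that point $\mathcal J=\omega/(1+\omega)>0$. This example also shows that [12, Lemma 3] needs the restriction to $V$.

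*A wide network.* Use Eq. (5) with $N=1$, $\phi=\tanh$, $x^1=1$, and $x^2=-1$. Start both domains at the same Gaussian vector, so that $\hat{\mathbf B}\Theta_0=0$.

The gradient with respect to $(W^1,b^1)$ is $(x\gamma(x),\gamma(x))$, where $\gamma(x)=\partial f/\partial z^1$. These vectors are orthogonal for $x=1$ and $x=-1$. By the law of large numbers, their squared norms tend to $2\,\mathbb E\,\phi'(\sqrt2Z)^2>0$, with $Z$ standard normal. The remaining parameters add a positive semidefinite matrix to $\bar{\mathbf K}$. Hence $\bar{\mathbf K}\succeq\kappa\mathbb I$ and (W1) hold in probability, so Lemma 5 and Theorem 7(i) apply.

Given the hidden layer, $f_0(x^1)$ is Gaussian with variance at least one. Thus $|1-f_0(x^1)|\ge1/2$ with probability at least $1-(2\pi)^{-1/2}>0.6$. By Eq. (6), for all large $h$, the error in Eq. (4) exceeds a fixed positive constant with probability at least $1/2$. Since $F$ is uniformly Lipschitz on fixed balls and $F(\Theta^*)=f^*(\mathbf X)+o(1)$, Eq. (3) fails as well.

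## 6 CONCLUSION

The TENON closed form minimizes a strongly convex quadratic on the affine space $\Theta_0+V$. This observation gives a short proof of both limit formulas for projected descent, including the passage to wide nonlinear networks. The projection is a necessary part of the statement, since ordinary descent can converge elsewhere.

## A APPENDIX

Appendices A.1 and A.2 form the complete proof of the convergence theorem. Appendix A.3 checks its conditions for Gaussian networks, and the last two concern ordinary descent.

### A.1 Proof of Lemma 3

*Proof.* Since $\mathbf G\mathbf R=\mathbb I$, Eq. (2) gives, for every $u\in\mathbb R^n$,

$$
\mathbf R^Tg^{\rm lin}(\Theta_0+\mathbf Ru)=\mathbf C\big(f_0(\mathbf X)+u\big)-\lambda\mathbf y+\mathbf R^T\hat{\mathbf B}(\Theta_0+\mathbf Ru)=\mathbf\Gamma u+\mathbf\Omega-\lambda\mathbf y.
$$

Eq. (3) is the choice of $u$ that makes this zero. As $\mathbf P=\mathbf G^T\mathbf R^T$, we get $\mathbf Pg^{\rm lin}(\Theta^*)=0$. For $w=\mathbf G^Tv$,

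$$
w^T\mathbf Hw\ge\lambda\|\mathbf Gw\|^2=\lambda\,v^T\mathbf K_{\rm NTK}^2v\ge\lambda\kappa\,v^T\mathbf K_{\rm NTK}v=\lambda\kappa\|w\|^2.
$$

Finally, $\mathcal J^{\rm lin}(\Theta^*+w)=\mathcal J^{\rm lin}(\Theta^*)+w^T\mathbf Hw$ for $w\in V$. □

### A.2 Proof of Theorem 4

*Proof.* Put $\mu=\lambda\kappa$ and $w_t=\Theta_t-\Theta^*$, which lies in $V$. By (W1) and (W2), we can fix $\rho\ge2\|w_0\|+1$ independently of $h$. On the ball $\|\Theta-\Theta_0\|\le\rho$, the mean value inequality gives $|f-f^{\rm lin}|\le\rho\,\varepsilon_h(\rho)$. Hence on this ball

$$
g-g^{\rm lin}=(\nabla F-\mathbf G)^T(\mathbf CF-\lambda\mathbf y)+\mathbf G^T\mathbf C(F-F^{\rm lin})
$$

has norm at most some $\delta=O(\varepsilon_h(\rho))$. Take $h$ so large that $\delta<\mu$. While $\Theta_t$ is in the ball, Lemma 3 gives

$$
\tfrac12\tfrac{d}{dt}\|w_t\|^2=-\eta\,w_t^Tg(\Theta_t)\le-\eta\mu\|w_t\|^2+\eta\delta\|w_t\|.
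$$

So $\frac{d}{dt}\|w_t\|\le-\eta\mu\|w_t\|+\eta\delta$ almost everywhere, and

$$
\|w_t\|\le e^{-\eta\mu t}\|w_0\|+\delta/\mu. \tag{7}
$$

This implies $\|\Theta_t-\Theta_0\|\le2\|w_0\|+\delta/\mu<\rho$. The trajectory therefore never leaves the ball, and Eq. (7) holds for all $t$. For the predictions,

$$
|f(x;\Theta_t)-f^*(x)|\le\|\nabla f_0(x)\|\,\|w_t\|+\rho\,\varepsilon_h(\rho).
$$

In discrete time, $\mathbb I-\eta\mathbf P\mathbf H$ is symmetric on $V$ with spectrum in $[0,1-\eta\mu]$. Thus $\|w_{t+1}\|\le(1-\eta\mu)\|w_t\|+\eta\delta$, and iterating gives Eq. (7) with the same confinement to the ball. For the linearized model, $\varepsilon_h=\delta=0$, and we may take $\kappa=\lambda_{\min}(\mathbf K_{\rm NTK})$. □

### A.3 Proof of Lemma 5

*Proof.* Fix $x$ and $\rho$. All bounds are in probability and uniform over the ball of radius $\rho$. The symbol $\Delta$ denotes change from initialization. We use the standard fact that an $r\times s$ standard Gaussian matrix has operator norm $O(\sqrt r+\sqrt s)$ in probability [11, Theorem 4.4.5].

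All weight matrices and bias vectors therefore have norm $O(\sqrt h)$. Forward induction in Eq. (5) gives

$$\|z^\ell\|+\|a^\ell\|=O(\sqrt h),\qquad \|\Delta z^\ell\|+\|\Delta a^\ell\|=O(1)\qquad(\ell\le N).$$

Let $\beta^\ell=\partial f/\partial a^\ell$ and $\gamma^\ell=\partial f/\partial z^\ell$, so that

$$
\gamma^{N+1}=1,\qquad\beta^\ell=h^{-1/2}(W^{\ell+1})^T\gamma^{\ell+1},\qquad\gamma^\ell=\phi'(z^\ell)\odot\beta^\ell.
$$

These vectors have norm $O(1)$. With $\beta_0^\ell$ denoting the initial value, subtraction gives

$$
\|\Delta\beta^\ell\|=O\big(h^{-1/2}+\|\Delta\gamma^{\ell+1}\|\big),\qquad
\|\Delta\gamma^\ell\|=O\big(\|\Delta\beta^\ell\|+\|\beta_0^\ell\|_\infty\big).
$$

The blocks of $\nabla f$ are $\gamma^\ell$, $\gamma^1x^T$, and $h^{-1/2}\gamma^{\ell+1}(a^\ell)^T$. Hence

$$\|\nabla f\|=O(1),\qquad \|\Delta\nabla f\|=O\big(h^{-1/2}+\max_\ell\|\beta_0^\ell\|_\infty\big).$$

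From here on we work at initialization. Given the earlier layers, the coordinates of $z^\ell$ are i.i.d. $\mathcal N(0,\tau^2)$ with $1\le\tau=O(1)$. This gives $f_0(x)=O(1)$ and $\|a^\ell\|_\infty=O(\sqrt{\log h})$. Since $\mathbb E\,\phi(\tau Z)^2$ is positive and continuous in $\tau$, Chebyshev's inequality gives $h/\|a^\ell\|^2=O(1)$. So the unit vector $e=a^\ell/\|a^\ell\|$ has $\|e\|_\infty=O(\sqrt{\log h/h})$.

With $W=W^{\ell+1}$ and $Q=\mathbb I-ee^T$, write

$$
\beta^\ell=e\,(e^T\beta^\ell)+h^{-1/2}(WQ)^T\gamma^{\ell+1}.
$$

Condition on $We$ and on all parameters other than $W$. This fixes $\gamma^{\ell+1}$, while $WQ$ is independent of $We$ given those parameters. The coordinates of the second term are then centered Gaussians of variance at most $\|\gamma^{\ell+1}\|^2/h$. Both terms thus have maximum norm $O(\sqrt{\log h/h})$, which proves (W3).

It remains to bound $\mathbf\Omega$, and by (W1) it suffices to bound $\mathbf G\hat{\mathbf B}\Theta_0$. Its entries are fixed linear combinations of terms $\nabla f(x;\theta)\,\theta'$, where $\theta'$ is either independent of $\theta$ or equal to it. In the first case, the term is conditionally a centered Gaussian of variance $O(1)$.

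In the second case, the term is the derivative of $f(x;s\theta)$ at $s=1$. Denote this derivative by a dot. Then $\dot z^1=z^1$ and

$$\dot z^{\ell+1}=z^{\ell+1}+h^{-1/2}W^{\ell+1}\dot a^\ell,$$

so $\|\dot a^N\|=O(\sqrt h)$. Since $W^{N+1}$ is independent of $\dot a^N$, we obtain $\dot f=f+h^{-1/2}W^{N+1}\dot a^N=O(1)$. □

### A.4 Proof of Corollary 6

*Proof.* By Lemma 3 and Eq. (2), $g^{\rm lin}(\Theta^*)=(\mathbb I-\mathbf P)\hat{\mathbf B}\Theta^*$. A limit of the flow is stationary, so the condition is necessary.

If it holds, then $\Theta^*$ minimizes the convex function $\mathcal J^{\rm lin}$, and $w_t=\Theta_t-\Theta^*$ obeys $\dot w_t=-\eta\mathbf Hw_t$. Now $\ker\mathbf H\subseteq\ker\mathbf G=V^\perp$ and $w_0\in V$. So $w_0$ is a combination of eigenvectors of $\mathbf H$ with positive eigenvalues, and $w_t\to0$. Evaluating $f^{\rm lin}$ gives Eq. (4). □

### A.5 Proof of Theorem 7

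*Proof.* **(i)** *Convergence.* Put $r=\mathbf C(F-\hat{\mathbf y})$ and

$$
E=r^T\mathbf C^{-1}r+\Theta^T\hat{\mathbf B}\Theta\ge0.
$$

Then $E-\mathcal J$ is constant, and $g=\nabla F^Tr+\hat{\mathbf B}\Theta$. Since $\mathbf L(m_1,\dots,m_K)^T=0$, the domain blocks of $g$ satisfy

$$
\sum_km_kg_k=\sum_km_k(\nabla_{\theta_k}F_k)^Tr_k. \tag{8}
$$

Fix a ball around $\Theta_0$. For large $h$, (W3) shows that on this ball the vertically stacked Jacobian has least singular value at least $\sqrt\kappa/2$, and that $\|\nabla F\|\le\|\mathbf G\|+1$. Eq. (8) then gives $\|r\|=O(\|g\|)$, and hence $\|\hat{\mathbf B}\Theta\|=O(\|g\|)$. The positive eigenvalues of $\hat{\mathbf B}$ are those of the fixed matrix $\mathbf L$. Therefore $\sqrt E\le c_1\|g\|$ on the ball, with $c_1$ independent of both $h$ and the radius.

Along the flow, $\dot E=-2\eta\|g\|^2$. If $E$ reaches zero, the flow stops. Until then, inside the ball,

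$$
\dot E\le-2\eta E/c_1^2,\qquad\|\dot\Theta_t\|\le-c_1\tfrac{d}{dt}\sqrt E.
$$

The path thus has length at most $c_1\sqrt{E(\Theta_0)}$, which is bounded because $\hat{\mathbf B}\Theta_0=0$. Choose the radius larger than this bound. The flow stays in the ball and converges, with

$$\|\Theta_t-\Theta_\infty\|\le c_1\sqrt{E(\Theta_t)}=O\big(e^{-\eta t/c_1^2}\big).$$

At the limit $E=0$. So $\Theta_\infty$ is a global minimizer, $F(\Theta_\infty)=\hat{\mathbf y}$, and $\hat{\mathbf B}\Theta_\infty=0$.

*The limit.* The domain graph is connected, so $\theta_k(\infty)-\theta_k(0)=m_k\xi$ for a single vector $\xi$. The length bound gives $\int_0^\infty\|r\|\,dt=O(1)$. Integrating Eq. (8) and using (W3) shows that $\xi$ is within $o(1)$ of the range of $\bar{\mathbf G}^T$. Linearizing $F(\Theta_\infty)=\hat{\mathbf y}$ gives $\bar{\mathbf G}\xi=q+o(1)$. Hence $\xi=\bar{\mathbf G}^T\bar{\mathbf K}^{-1}q+o(1)$.

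*The gap.* Here $\mathbf\Omega=\mathbf Cf_0(\mathbf X)$, so Eq. (4) gives

$$
\hat{\mathbf y}-f^*(\mathbf X)=\mathbf\Gamma^{-1}\mathbf R^T\hat{\mathbf B}\mathbf R\,\big(\hat{\mathbf y}-f_0(\mathbf X)\big).
$$

Because $\bar{\mathbf K}\succeq\kappa\mathbb I$, every $v\in\mathbb R^n$ satisfies

$$
v^T\mathbf G\hat{\mathbf B}\mathbf G^Tv=\frac12\sum_{k\ne k'}d_{kk'}\Big\|\frac{\mathbf G_k^Tv_k}{m_k}-\frac{\mathbf G_{k'}^Tv_{k'}}{m_{k'}}\Big\|^2\ge\kappa\sum_k\mathbf L_{kk}\|v_k\|^2.
$$

Each $\mathbf L_{kk}$ is positive, and $\mathbf K_{\rm NTK}$ and $\mathbf\Gamma$ are bounded. The least singular value of $\mathbf\Gamma^{-1}\mathbf R^T\hat{\mathbf B}\mathbf R$ is therefore bounded away from zero, which proves Eq. (6).

**(ii)** Put $s=\|\hat{\mathbf B}\Theta_0\|$ and fix $\rho>0$. On the ball of radius $2\rho$ around $\Theta_0$, we have $g=\hat{\mathbf B}\Theta_0+O(1)$, so $\|g\|=(1+o(1))s$. Thus $|\mathcal J-\mathcal J(\Theta_0)|$ is $O(s)$ on this ball, and at most $(2+o(1))\rho s$ on the ball of radius $\rho$.

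Along the flow,

$$\dot{\mathcal J}=-2\eta\|g\|^2=-2\|g\|\,\|\dot\Theta_t\|.$$

The flow therefore leaves the larger ball within time $O(1/s)$, having lowered $\mathcal J$ by at least $(4-o(1))\rho s$. Since $\mathcal J$ never increases, the flow cannot return to the smaller ball. The claim follows because $\rho$ is arbitrary and $\|\Theta^*-\Theta_0\|$ is bounded. □
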